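# Limits of Orthonormal Bases in Free-Degree Poisson Intensity and Density Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Free-degree polynomials on recursive dyadic partitions adapt to every order of smoothness, while a wavelet's vanishing moments are fixed in advance. This paper asks whether any orthonormal basis, wavelet or not, can adapt as these partitions do. None can. If thresholding in a basis is near minimax for Hölder smoothness $\alpha$, then a single step costs at least $(\lceil\alpha\rceil-o(1))\log_e n$ effective parameters in that basis. Alpert's multiwavelets pay $\lceil\alpha\rceil\log_2 n$. For piecewise analytic densities and intensities, the best thresholding risk over all bases is of order $\log n\log\log n/n$ when the basis may depend on the sample size $n$, so thresholding is never minimax. A fixed basis has risk at least $(\log n)^{3/2-o(1)}/n$ for infinitely many $n$. Under a mild regularity condition the exponent $3/2$ becomes $2$, and the ideal risk of Meyer bases approaches this exponent.**

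Keywords: ideal risk, nonlinear approximation, piecewise analytic functions, recursive dyadic partitions, thresholding, vanishing moments

## I. Bases and Partitions

Willett and Nowak [1] estimate densities and Poisson intensities by fitting polynomials of freely chosen degree on a recursive dyadic partition (RDP). Their estimator is near minimax for every order of smoothness and has risk $O(\log^3n/n)$ on piecewise analytic densities. They contrast this with wavelet thresholding, which adapts only up to the number of vanishing moments, and they leave the status of Meyer's wavelets unresolved. The comparison raises a question: does the limitation belong to the usual wavelets, or to every orthonormal basis?

This paper makes three contributions:

1. It finds the optimal thresholding rate, over all bases, for piecewise analytic densities.
2. It shows that every basis pays for adaptation to smoothness by representing jumps less efficiently, and determines the price within a factor $1/\log 2\approx1.44$.
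3. It shows that, on piecewise analytic densities, every fixed basis loses a power of $\log n$ to the free-degree partitions.

### A. Problem Formulation

The observations $x_i\in[0,1]$ are either $n$ independent draws from a density $f^*$ or the points of a Poisson process with intensity $nf^*$. A *basis* is any real orthonormal basis $\Phi=\{\varphi_k\}$ of $L_2[0,1]$. Write $\theta_k(f)=\langle f,\varphi_k\rangle$. For an index set $\Lambda$, let $P_\Lambda$ be the projection onto the span of $\{\varphi_k\}_{k\in\Lambda}$, and let $Q_\Lambda$ be the complementary projection. Unmarked norms are $L_2$ norms and unmarked logarithms are natural.

The *cost* of $f$ in $\Phi$ is
$$
D_n(f,\Phi)\equiv\sum_k\min\{1,n\theta_k(f)^2\}=\min_\Lambda\left\{|\Lambda|+n\|Q_\Lambda f\|^2\right\},\tag{1}
$$
where $n$ may be any positive real number. Thus $D_n/n$ is the ideal risk of Donoho and Johnstone [2]. Similarly, $D_n^{\rm RDP}(f)$ is the minimum of $d+n\|f-g\|^2$ over piecewise polynomials $g$ on an RDP with $d$ coefficients in total, at least one per interval. The cost of a class is the supremum over its members.

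We consider three classes.

- $\mathcal S$ consists of the steps $H_t=1_{[0,t]}$, $0\le t\le1$.
- $\mathcal H_\alpha$, $\alpha>0$, is the Hölder ball. With $r=\lceil\alpha\rceil$, the derivatives of order $0,\dots,r-1$ are bounded by one, and the last is Hölder with exponent $\alpha-r+1$ and constant one.
- $\mathcal A$ is the piecewise analytic class. Its members have at most $m$ breakpoints, away from which $|f^{(i)}|\le i!\rho^{-i}$ for all $i\ge0$. Here $m\ge1$ and $0<\rho\le1$ are fixed.

To a member $f$ of any of these classes we associate the density $f^\sharp=1+(f-\int f)/4$, which takes values in $[1/2,3/2]$.

Let $\widehat\theta_k=n^{-1}\sum_i\varphi_k(x_i)$. A *keep-or-kill estimator* has the form $\sum_{k\in\widehat\Lambda}\widehat\theta_k\varphi_k$, where $\widehat\Lambda$ is any data-dependent finite subset of $\{k:\|\varphi_k\|_\infty^2\le n\}$. This covers hard thresholding by terms, by blocks, or on trees. The sup-norm condition corresponds to the usual exclusion of scales finer than $1/n$ [3]. For a class $\mathcal F$, define
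$$
\mathcal R_n(\mathcal F,\Phi)\equiv\inf_{\widehat f}\ \sup_{f\in\mathcal F}\ \mathbb E_{f^\sharp}\|\widehat f-f^\sharp\|^2,
$$
where the infimum is over keep-or-kill estimators in $\Phi$.

### B. Relation to Earlier Lower Bounds and Constructions

The standard lower bounds for arbitrary bases, due to Kashin [4] and Donoho [5], embed a hypercube in the function class. A hypercube obstructs every estimator, so this method cannot separate thresholding from minimax estimation.

The closest earlier result is Kashin's theorem that, in any orthonormal system, the best $N$-term error on $\mathcal S$ decays at most geometrically [6]. This corresponds to a cost of order $\log n$, which the Haar basis attains. We show how much larger the cost must be when the basis also handles smooth functions.

For compactly supported orthonormal wavelets, a tradeoff of this kind follows from Daubechies' bound: $r$ vanishing moments require support length at least $2r-1$ [7]. That argument rests on the refinement equation. Our lower bounds assume no dilation, translation, or support structure.

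Several ingredients are borrowed. The basis of Section II is Tausch's variable-order version [9] of Alpert's construction [8], with orders chosen for the present problem. Its pruning follows Birgé and Massart [10]. Lemma 3 starts from the trace inequality behind Welch's bound [11]. The proof of Theorem 3 adapts two tools from data structure lower bounds, the chronogram method [12] and cell sampling [13], which Larsen combined for polynomial evaluation over finite fields [14]. We replace random sampling by a rounding argument of Beck–Fiala type [15].

Section II describes the estimator that attains the optimal thresholding rate. Section III states the results, and Section IV discusses what remains open. The proofs are in the appendices.

## II. Variable-Order Multiscale Estimation

A polynomial of degree less than $r$ approximates an analytic function on an interval of length $2^{-j}$ to within roughly $2^{-jr}$. For a given accuracy, the order should therefore be inversely proportional to the level. Set
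$$
\Delta=\log n\log\log n,\qquad J=\lfloor\log_2(n/\Delta)\rfloor,\qquad r_0=2J,\qquad r_j=\lceil2J/j\rceil\quad(1\le j\le J).
$$

For a dyadic interval $I$ of level $J$, let $S_I$ be the polynomials of degree at most one on $I$. For $I$ of level $j=j(I)<J$ with halves $I',I''$, decompose orthogonally
$$
S_{I'}\oplus S_{I''}=S_I\oplus W_I,
$$
where $W_I$ consists of the elements orthogonal to all polynomials of degree less than $r_j$. Then $\dim S_I\le r_j$ and $\dim W_I\le2r_{j+1}$.

The space $V$ of piecewise linear functions at level $J$ is the orthogonal sum of $S_{[0,1]}$ and the $W_I$. Choosing orthonormal bases of these spaces and of $V^\perp$ gives a basis $\Psi_n$. Note that
$$
\|v\|_\infty^2\le4\cdot2^J\|v\|^2\le(4n/\Delta)\|v\|^2\qquad(v\in V).\tag{2}
$$

A *tree* $\mathcal T$ is a set of dyadic intervals of level less than $J$ that is closed under taking parents. Put
$$
V_{\mathcal T}=S_{[0,1]}\oplus\bigoplus_{I\in\mathcal T}W_I,\qquad d(\mathcal T)=r_0+\sum_{I\in\mathcal T}2r_{j(I)+1}.
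$$
Let $\widehat f_{\mathcal T}$ keep exactly the empirical coefficients belonging to $V_{\mathcal T}$. The estimator is $\widehat f=\widehat f_{\widehat{\mathcal T}}$, where
$$
\widehat{\mathcal T}\equiv\arg\min_{\mathcal T}\left\{-\|\widehat f_{\mathcal T}\|^2+\mathrm{pen}(\mathcal T)\right\},\qquad 
\mathrm{pen}(\mathcal T)\equiv\frac\kappa n\left(d(\mathcal T)+\frac{d(\mathcal T)^2}{\Delta}\right),\tag{3}
$$
and $\kappa$ is an absolute constant. By (2), this is a keep-or-kill estimator for large $n$. It uses neither $m$ nor $\rho$.

## III. Error Analysis

Throughout, $n$ is sufficiently large and $c,C$ denote positive constants independent of $n$.

### A. Bases Chosen for the Sample Size

**Theorem 1** *For the piecewise analytic class,*
$$
c\log n\log\log n\le\inf_\Phi D_n(\mathcal A,\Phi)\le D_n(\mathcal A,\Psi_n)\le C\log n\log\log n.
$$
*The cost $D_n^{\rm RDP}(\mathcal A)$ has the same order.*

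The proof is in Appendix II.

**Remark 1** With unrestricted knots the cost is $O(\log n)$. Restricting the knots to an RDP therefore loses a factor $\log\log n$, and the best basis loses the same factor.

### B. Fixed Bases

The basis $\Psi_n$ changes with $n$. The next two theorems concern a basis that does not.

**Theorem 2** *Let $\alpha>0$, and suppose that $D_n(\mathcal H_\alpha,\Phi)\le n^{1/(2\alpha+1)+o(1)}$. Then*
$$
\int_0^1D_n(H_t,\Phi)\,dt\ge(\lceil\alpha\rceil-o(1))\log_e n.
$$
*Alpert's basis of order $\lceil\alpha\rceil$ satisfies the hypothesis and has $D_n(\mathcal S,\Phi)\le\lceil\alpha\rceil\log_2n+O(1)$.*

The proof is in Appendix III.

**Remark 2** The hypothesis says only that the ideal risk has the minimax exponent on $\mathcal H_\alpha$. Free-degree RDPs have cost $O(n^{1/(2\alpha+1)})$ on every $\mathcal H_\alpha$ and cost at most $\log_2n+O(1)$ on $\mathcal S$. No basis has both properties, even up to constants.

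For piecewise analytic functions the loss is a power of $\log n$. Let $u_k(t)=\theta_k(H_t)=\int_0^t\varphi_k$. An *excursion* of $u_k$ is a connected component of $\{t:nu_k(t)^2>1\}$ on which $nu_k^2$ somewhere exceeds $4$. Call $\Phi$ *regular* if the number of excursions is bounded by a power of $\log n$, uniformly in $k$.

**Theorem 3**

*(a) If $D_n(\mathcal A,\Phi)$ is bounded by a power of $\log n$, then*
$$
\int_0^1D_n(H_t,\Phi)\,dt\ge c\left(\frac{\log n}{\log\log n}\right)^{3/2}.
$$
*Consequently, every basis has $D_n(\mathcal A,\Phi)\ge c(\log n/\log\log n)^{3/2}$ for infinitely many integers $n$.*

*(b) For regular bases, both statements hold with exponent $2$ in place of $3/2$.*

*(c) For every $\delta>0$ there is a periodized Meyer basis that is regular and has $D_n(\mathcal A,\Phi)\le C(\log n)^{2+\delta}$.*

The proof is in Appendix IV.

**Remark 3** By (1), these results translate to the worst-case best $N$-term error on $\mathcal A$. If the basis may depend on $N$, the optimal error is $\exp(-\Theta(N/\log N))$. A fixed basis can attain $O(\exp(-N^\gamma))$ for any given $\gamma<1/2$. No basis does so for $\gamma>2/3$, and no regular basis does so for $\gamma>1/2$.

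### C. Density and Poisson Intensity Estimators

The preceding bounds concern ideal risk. They also govern estimators whose selection of coefficients depends on the data in an arbitrary way.

**Theorem 4** *The following hold in both observation models.*

*(a) For every basis and each of the three classes, $\mathcal R_n(\mathcal F,\Phi)\ge(cD_n(\mathcal F,\Phi)-C)/n$, with absolute constants.*

*(b) The estimator (3) has risk $O(\log n\log\log n/n)$ on $\mathcal A$. Hence*
$$
\inf_\Phi\mathcal R_n(\mathcal A,\Phi)\asymp\frac{\log n\log\log n}{n}.
$$

*(c) The minimax risk on $\mathcal A$ is $O(\log n/n)$. Moreover, one estimator built on free-degree RDPs has risk $O(\log n/n)$ on $\mathcal S$, $O(n^{-2\alpha/(2\alpha+1)})$ on every $\mathcal H_\alpha$, and $O(\log n\log\log n/n)$ on $\mathcal A$.*

The proof is in Appendix V. Part (c) is a direct application of Birgé's model selection theorem [16] and is included as a benchmark. Combining part (a) with Theorems 2 and 3 gives the following.

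**Corollary 1** *Fix any basis $\Phi$. If $\mathcal R_n(\mathcal H_\alpha,\Phi)\le n^{-2\alpha/(2\alpha+1)+o(1)}$ for every $\alpha$, then $n\mathcal R_n(\mathcal S,\Phi)/\log n\to\infty$. In all cases, $n\mathcal R_n(\mathcal A,\Phi)\ge c(\log n/\log\log n)^{3/2}$ for infinitely many $n$.*

**Remark 4** Projecting the estimator (3) onto the convex set of densities with values in $[1/2,3/2]$ does not increase its error. The result is a true density with squared Hellinger risk $O(\log n\log\log n/n)$ on $\mathcal A$, compared with $O(\log^3n/n)$ in [1, Example 1].

## IV. Conclusions and Open Problems

The advantage claimed in [1] for free-degree partitions over wavelets holds against every fixed orthonormal basis. A basis can accommodate unlimited smoothness, as Meyer's does, but it must then represent a simple jump inefficiently. On piecewise analytic functions, a basis matches the partitions only if it changes with the sample size.

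Two gaps remain. The optimal constant in Theorem 2 is located only between $\lceil\alpha\rceil$ and $\lceil\alpha\rceil/\log2$. Without regularity, the optimal exponent in Theorem 3 is located only between $3/2$ and $2$. We expect it to be $2$, but have not proved this.

## Appendix I. Three Lemmas

In all appendices, $L=\log n$. If $\mathbb EZ^2=v$ and $\mathbb EZ^4\le Bv^2$, the Paley–Zygmund inequality gives $\mathbb P(Z^2\ge v/2)\ge1/(4B)$. Hence
$$
\mathbb E\min(a,Z^2)\ge\min(a,v)/(8B)\qquad(a\ge0).\tag{4}
$$
We also use the Remez and Markov inequalities [17]. For a polynomial $F$ of degree at most $r$, an interval $I$, and a measurable set $E\subset I$,
$$
\sup_I|F|\le\left(\frac{4|I|}{|E|}\right)^r\sup_E|F|,\qquad \sup_I|F'|\le\frac{2r^2}{|I|}\sup_I|F|.\tag{5}
$$

**Lemma 1** *Suppose that $\sum_i\|f_i\|<\infty$ and $D_n(\sum_i\pm f_i,\Phi)\le D$ for all signs. Then $\Lambda=\{k:n\sum_i\theta_k(f_i)^2>1\}$ satisfies $|\Lambda|\le24D$ and $\sum_i\|Q_\Lambda f_i\|^2\le24D/n$.*

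**Proof of Lemma 1** Take independent random signs and apply (4), with $B=3$, to each coefficient. This gives $\sum_k\min\{1,n\sum_i\theta_k(f_i)^2\}\le24D$. ∎

**Lemma 2** *Let $D=D_n(\mathcal A,\Phi)$. There are sets $\Gamma_t$, depending measurably on $t\in[0,1]$, with $|\Gamma_t|\le24D$ and the following property. Let $y$ be a polynomial of degree less than $r$ with unit $L_2$ norm on some subinterval of $[0,1]$ of length $h$. Then, with $Z=(96/h)^r$,*
$$
\sup_{[0,1]}|y|\le Z,\qquad \|Q_{\Gamma_t}(yH_t)\|\le10Z\sqrt{D/n}\quad\text{for all }t.
$$

**Proof of Lemma 2** The $\nu$th derivative of $x^i$ is at most $\nu!\,2^i$ on $[0,1]$. Hence every signed sum of the functions $\frac124^{-i}x^iH_t$, $i\ge0$, lies in $\mathcal A$. Let $\Gamma_t$ be the set given by Lemma 1.

The absolute values of the coefficients of the $i$th shifted Legendre polynomial on $[0,1]$ sum to at most $6^i$. Substituting $(x-s)/h$ for $x$ multiplies this sum by at most $(2/h)^i$. Expanding $y$ in the orthonormal Legendre basis of its interval therefore gives $y=\sum_{i<r}c_ix^i$ with
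$$
\sum_i|c_i|\le rh^{-1/2}(12/h)^{r-1}\le(24/h)^r.
$$
Both claims follow from the triangle inequality, since $2\sqrt{24}<10$. ∎

The third lemma is the source of the lower bounds in Theorems 1 and 2. Functions with disjoint supports are orthogonal, but their projections onto a small common set of coordinates cannot all be. The resulting inner products must be cancelled by other coordinates that the functions share.

**Lemma 3** *Let $p,\eta\in(0,1)$ and $\sigma>0$, and let $G\subset[0,1]$ have measure at least $1-\eta$. For $t\in G$, let $Y_t$ be an $r$-dimensional space of functions supported in $[t,t+\eta p]$, and let $U_t$ be a finite index set, both measurable in $t$. Let $q_k\ge|\{t\in G:k\in U_t\}|$ be summable, and let $\Omega_0$ be an index set with $|\Omega_0|\le\eta/p$. Suppose that every unit vector $y\in Y_t$ satisfies*
$$
\|P_{\Omega_0}y\|\ge\sigma,\qquad \sum_{k\notin U_t,\ q_k\le p}\theta_k(y)^2\le\eta\sigma^4.\tag{6}
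$$
*Then $\sum_k\min(q_k,p)^2\ge2rp(1-5\eta)$.*

**Proof of Lemma 3** All integrals below are over $G$. Put $\Omega=\Omega_0\cup\{k:q_k>p\}$ and $K=|\Omega|$. Let $\Pi_t$ project onto the $r$-dimensional space $P_\Omega Y_t$. The positive operator $\int\Pi_t\,dt$ has rank at most $K$ and trace at least $(1-\eta)r$, so
$$
\frac{(1-\eta)^2r^2}{K}\le\iint\operatorname{tr}(\Pi_s\Pi_t)\,ds\,dt.\tag{7}
$$
Pairs with $|s-t|\le\eta p$ contribute at most $2\eta rp$.

Let $E_t:\mathbb R^r\to Y_t$ be an isometry, and put $A_t=P_{U_t\setminus\Omega}$ and $B_t=Q_{U_t\cup\Omega}$. By (6), the Frobenius norm satisfies $\|B_tE_t\|_F^2\le r\eta\sigma^4$. For the remaining pairs, $E_s^*E_t=0$. Since $Q_\Omega=A_sA_t+B_sA_t+B_t$,
$$
-E_s^*P_\Omega E_t=E_s^*A_sA_tE_t+X_{st},\qquad X_{st}\equiv E_s^*B_sA_tE_t+E_s^*B_tE_t.\tag{8}
$$
The first term has rank at most $|(U_s\cap U_t)\setminus\Omega|$, whose double integral is at most $\sum_{k\notin\Omega}q_k^2$.

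For every $v\in L_2$,
$$
\int\|A_tv\|^2dt\le p\|v\|^2,\qquad \int\|E_s^*v\|^2ds\le p\|v\|^2.
$$
The first bound holds because $q_k\le p$ outside $\Omega$, and the second follows from the support condition. Applying them to the columns of $B_sE_s$ and $B_tE_t$, respectively, gives $\iint\|X_{st}\|_F^2\le4\eta rp\sigma^4$.

Write $P_\Omega E_t=F_tC_t$, where $F_t$ is an isometry and $\|C_t^{-1}\|\le1/\sigma$. Then $\operatorname{tr}(\Pi_s\Pi_t)=\|F_s^*F_t\|_F^2$. By the Eckart–Young theorem, a contraction $X$ satisfies $\|X\|_F^2\le\operatorname{rank}X'+\|X-X'\|_F^2$ for every $X'$. Thus (8) gives
$$
\operatorname{tr}(\Pi_s\Pi_t)\le|(U_s\cap U_t)\setminus\Omega|+\sigma^{-4}\|X_{st}\|_F^2.
$$
Insert this in (7), add $Kp^2$ to both sides, and use the arithmetic–geometric mean inequality:
$$
2(1-\eta)rp\le Kp^2+\sum_{k\notin\Omega}q_k^2+6\eta rp\le\sum_k\min(q_k,p)^2+7\eta rp.\qquad∎
$$

We sum the conclusion of Lemma 3 over scales using the identity
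$$
\sum_kq_k=\frac12\int_0^\infty\sum_k\min(q_k,p)^2\,\frac{dp}{p^2}.\tag{9}
$$

## Appendix II. Proof of the Iterated Logarithm Rate

**Proof of Theorem 1** We prove the upper bounds first, then the lower bound for bases, and finally the lower bound for partitions.

*Upper bounds.* Let $f\in\mathcal A$, and fix $j_0\ge1$ with $2^{-j_0/2}\le\rho$. Let $\mathcal T$ contain all intervals of level less than $j_0$, and all intervals of level less than $J$ with a breakpoint in their interior. Then $d(\mathcal T)\le C(J+m\sum_jr_j)\le C\Delta$.

On an interval $I$ of level $j\in[j_0,J]$ with no interior breakpoint, a Taylor polynomial of degree less than $r_j$ has error at most
$$
(2^{-j}/\rho)^{r_j}\le2^{-jr_j/2}\le2^{-J}.
$$
For $I\notin\mathcal T$, the component of $f$ in $W_I$ therefore has squared norm at most $|I|4^{-J}$. Likewise, $\operatorname{dist}(f,V)^2\le4^{-J}+m2^{-J}$. Hence
$$
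d(\mathcal T)\le C\Delta,\qquad \operatorname{dist}(f,V_{\mathcal T})^2\le(J+1)4^{-J}+m2^{-J}\le C\Delta/n.\tag{10}
$$
This bounds $D_n(f,\Psi_n)$. For $D_n^{\rm RDP}(f)$, split exactly the intervals in $\mathcal T$ and use the same Taylor polynomials. Use a constant on each level-$J$ interval containing a breakpoint.

*Lower bound for bases.* We may assume that $D=D_n(\mathcal A,\Phi)\le L^2$. Take $\Gamma_t$ from Lemma 2 and put $q_k=2|\{t:k\in\Gamma_t\}|$, so that $\sum_kq_k\le48D$.

For $n^{-1/24}\le p\le L^{-3}$, we apply Lemma 3 with
$$
\eta=\tfrac1{10},\quad h=p^2,\quad r=\left\lfloor\frac{L}{24\log(1/p)}\right\rfloor,\quad G=[0,1-h],\quad U_t=\Gamma_t\cup\Gamma_{t+h},\quad\Omega_0=\Gamma_1.
$$
The space $Y_t$ consists of the polynomials of degree less than $r$ restricted to $[t,t+h]$. Here $|\Omega_0|\le24L^2\le\eta/p$ and $Z\le p^{-3r}\le n^{1/8}$.

Let $y\in Y_t$ be a unit vector with polynomial extension $\widetilde y$. By Lemma 2,
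$$
1=\langle y,\widetilde y\rangle\le Z\|P_{\Omega_0}y\|+10ZLn^{-1/2}.
$$
Thus $\|P_{\Omega_0}y\|\ge\sigma\equiv n^{-1/8}/2$. Since $y=\widetilde yH_{t+h}-\widetilde yH_t$, we also have $\|Q_{U_t}y\|^2\le400L^2n^{-3/4}\le\eta\sigma^4$.

Lemma 3 now gives $\sum_k\min(q_k,p)^2\ge rp$. By (9),
$$
48D\ge\frac L{96}\int_{n^{-1/24}}^{L^{-3}}\frac{dp}{p\log(1/p)}\ge cL\log L.
$$

*Lower bound for partitions.* Take $f(x)=H_{1/3}(x)/(2-x)\in\mathcal A$. We may assume that the optimal $g$ has at most $L^2$ coefficients and that $\|f-g\|^2\le L^2/n$.

Let $I$ be the cell containing $1/3$, which lies one third or two thirds of the way along $I$. If $\sup_I|g|\ge2$, Markov's inequality makes $|g|\ge3/2$ on an interval of length $c|I|/L^4$. Otherwise $g$ varies by at most $1/8$ on an interval of that length centered at the jump. In either case $\|f-g\|^2\ge c|I|/L^4$, so $I$ has level at least $L$.

For each even $j$ with $2\le j\le L$, the sibling of the level-$j$ ancestor of $I$ lies to the left of $1/3$ and is a union of cells. These siblings are disjoint. If the $j$th carries $d_j$ coefficients, it contains a cell of length $h\ge2^{-j}/L^2$ on which $g$ has degree less than $d_j$.

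On that cell $f^{(d)}/d!\ge2^{-d-1}$. By Rodrigues' formula, the $d$th orthonormal Legendre coefficient of $f$ there is at least
$$
\sqrt{2d+1}\,h^{d+1/2}\,2^{-d-1}\frac{(d!)^2}{(2d+1)!}\ge(h/16)^{d+1}.
$$
Thus $(h/16)^{d_j+1}\le Ln^{-1/2}$, which implies $d_j\ge cL/(j+\log L)$. Summing over $j$ gives $cL\log L$. ∎

## Appendix III. Proof of the Smoothness–Jump Tradeoff

**Proof of Theorem 2** Put $r=\lceil\alpha\rceil$. Alpert's basis consists of $r$ polynomials and, on each dyadic interval, $r$ wavelets with $r$ vanishing moments. Its first $j$ levels span the piecewise polynomials of degree less than $r$ on $2^j$ equal intervals. The cost of a step is therefore at most $r(j+1)+n2^{-j}$, and the cost of $\mathcal H_\alpha$ is at most $r2^j+Cn4^{-\alpha j}$. Optimizing $j$ proves the upper bounds.

For the lower bound, write $\overline D=\int_0^1D_n(H_t,\Phi)\,dt$. We need only consider those $n$ with $\overline D\le rL$. Let $\pi_k=|\{t:nu_k(t)^2>1\}|$, so that $\sum_k\pi_k\le\overline D$. Fix $\eta\in(0,1/10)$.

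The proof has four steps. We find a range of amplitudes that few coefficients occupy, use it to show that nearby steps share their significant coefficients, show that the Hölder hypothesis forces the first condition in (6), and sum over scales.

*Step 1: a gap in the amplitudes.* Since $\alpha>r-1$, we can fix $\lambda\ge3$ with
$$
2\alpha(\lambda-2)-2>(\lambda+3)(2r-2).\tag{11}
$$
Put $\mu=2r(\lambda+3)+2$. Consider the values $a=n^{-\eta\mu^{-i}}$ for $1\le i\le\lceil(r+1)/\eta\rceil$, and write $b=a^\mu$. The intervals $(b,a]$ are disjoint. Hence, for one of these values, the numbers
$$
\gamma_k=\left|\{t:nu_k(t)^2>1,\ b^2\pi_k<u_k(t)^2\le a^2\pi_k\}\right|
$$
sum to at most $\eta\overline D/(r+1)$. Fix that value and put $\overline\pi_k=\pi_k+(r+1)\gamma_k$. Then
$$
\sum_k\overline\pi_k\le(1+\eta)\overline D,\qquad b\ge n^{-\eta},\qquad a\le n^{-c}.
$$
All estimates below are uniform in $p\in[1/(nb^2),\,b]$.

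*Step 2: nearby steps.* Put $h=a^3p$. For $t\le1-rh$, let $Y_t$ be spanned by the indicators of $[t+(i-1)h,t+ih]$, $1\le i\le r$. Define
$$
\Lambda_t=\{k:u_k(t)^2>\max(1/n,b^2\pi_k)\},\qquad U_t=\bigcup_{i=0}^r\Lambda_{t+ih}.
$$
Set $q_k=\overline\pi_k$ if $\pi_k\ge a^{1/2}p$, and $q_k=(r+1)\pi_k$ otherwise.

We claim that $|\{t:k\in U_t\}|\le q_k$. In the second case this is a union bound. In the first case, suppose that $u_k(t+ih)^2>a^2\pi_k$ for some $i$. Since $|u_k(s)-u_k(t)|\le|s-t|^{1/2}$,
$$
|u_k(t)|\ge(a^{5/4}-r^{1/2}a^{3/2})p^{1/2}>bp^{1/2}\ge n^{-1/2}.
$$
So if $k\in U_t$, then either $nu_k(t)^2>1$ or one of the points $t+ih$ lies in the set measured by $\gamma_k$. This proves the claim. Note also that
$$
\sum_k\min(q_k,p)^2\le\sum_k\min(\overline\pi_k,p)^2+(r+1)^2a^{1/2}p\overline D,\tag{12}
$$
and the last term is $o(p)$.

Let $e(t)=\sum_{k\notin\Lambda_t,\,\pi_k\le p}u_k(t)^2$. Because $nb^2p\ge1$, each term is at most $b^2p\min\{1,nu_k(t)^2\}$. Hence $\int e\le b^2p\overline D$.

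A unit vector of $Y_t$ has the form $y=h^{-1/2}\sum_{i=0}^rc_iH_{t+ih}$ with $\sum c_i^2\le4$. Using $q_k\ge\pi_k$, we obtain
$$
\sum_{k\notin U_t,\ q_k\le p}\theta_k(y)^2\le\frac4h\sum_{i=0}^re(t+ih)\le b^2a^{-4}=a^{4r(\lambda+3)},\tag{13}
$$
where the second inequality holds outside a set of $t$ of measure $O(aL)=o(1)$.

*Step 3: the common coordinates.* Let $M=\lceil a^\lambda/p\rceil$, so that $Mp\asymp a^\lambda$ and $hM\asymp a^{\lambda+3}$. For $0\le i<r$, choose $\beta_i\in C_c^\infty(0,1)$ equal to $x^i$ on $[\eta/4,1-\eta/4]$. Put $g_{l,i}(x)=M^{1/2}\beta_i(Mx-l)$ for $0\le l<M$. For a small constant $c$, all sums $cM^{-\alpha-1/2}\sum\pm g_{l,i}$ lie in $\mathcal H_\alpha$.

Apply Lemma 1 at sample size $n'=(a^2/p)^{2\alpha+1}$. Since $a^{-1}\le n'\le n^{2\alpha+1}$, the hypothesis gives $D_{n'}(\mathcal H_\alpha,\Phi)\le(a^2/p)n^{o(1)}\le a/p$. We obtain a set $\Omega_0$ with
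$$
|\Omega_0|\le24a/p,\qquad \sum_{l,i}\|Q_{\Omega_0}g_{l,i}\|^2\le CMa^{2\alpha(\lambda-2)-1}.
$$

Outside a set of $t$ of measure $\eta/2+o(1)$, there is an $l=l(t)$ such that $[t,t+rh]\subset M^{-1}[l+\eta/4,l+1-\eta/4]$. For these $t$, put
$$
w(t)=\sum_i\int_t^{t+rh}(Q_{\Omega_0}g_{l,i})^2.
$$
Then $\int w\le ChMa^{2\alpha(\lambda-2)-1}$. By (11), outside a further set of measure $O(a)$,
$$
w(t)\le hMa^{2\alpha(\lambda-2)-2}=o\big((hM)^{2r-1}\big).\tag{14}
$$

A polynomial of degree less than $r$ with mean zero on $r$ consecutive intervals has $r$ roots, and so vanishes. By this nondegeneracy and scaling, each unit $y\in Y_t$ has inner product at least $ch^{1/2}$ with some polynomial in $(x-t)/h$ of degree less than $r$ and with coefficients bounded by one. In the variable $Mx-l$, its coefficients are at most $C(hM)^{1-r}$. Hence
$$
\max_i|\langle y,g_{l,i}\rangle|\ge c(hM)^{r-1/2}.
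$$
Since $|\langle y,Q_{\Omega_0}g_{l,i}\rangle|\le w(t)^{1/2}$ and $\|g_{l,i}\|\le C$, (14) gives
$$
\|P_{\Omega_0}y\|\ge\sigma\equiv c\,a^{(\lambda+3)(r-1/2)}.
$$

*Step 4: summation.* The right side of (13) is $o(\sigma^4)$, and the discarded values of $t$ have measure less than $\eta$. Lemma 3 therefore applies. Together with (12), it gives $\sum_k\min(\overline\pi_k,p)^2\ge2rp(1-6\eta)$. The $\overline\pi_k$ do not depend on $p$, so (9) yields
$$
(1+\eta)\overline D\ge(1-6\eta)\,r\log(nb^3)\ge(1-6\eta)(1-3\eta)\,rL.
$$
Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix IV. Proof of the Fixed-Basis Bounds

**Proof of Theorem 3(a)** Suppose that $D_n(\mathcal A,\Phi)\le(\log n)^A$ for all large $n$. Put
$$
R=\lceil L^{2A+1}\rceil,\qquad s=\lfloor c_0(L/\log L)^{1/2}\rfloor,\qquad r=9s,
$$
where $c_0$ is small enough that $(8R^s)^r\le n^{1/8}$.

Let $\Lambda_t$ be the set of $k$ for which $t$ lies in an excursion of $u_k$, and let $\pi_k=|\{t:k\in\Lambda_t\}|$. Then
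$$
\sum_k\pi_k\le\int_0^1D_n(H_t,\Phi)\,dt\le R,\qquad\|Q_{\Lambda_t}H_t\|^2\le4R/n.
$$
We claim that, for every positive integer $M\le n^{1/8}$,
$$
\sum_{k:\ 1/(R^2M)<\pi_k\le R/M}\pi_k>s/8.\tag{15}
$$
The ranges for $M=1,R^3,R^6,\dots$ are disjoint. Summing (15) over them gives $\sum_k\pi_k\ge csL/\log L$, which is the first assertion. The second follows because $\mathcal S\subset\mathcal A$, and because a basis violating the hypothesis has cost above $(\log n)^2$ infinitely often.

Suppose that (15) fails. We will construct a piecewise polynomial of unit norm that is uniformly smaller than one.

Divide $[0,1]$ into $M$ equal intervals. Apply Lemma 2 at sample size $e^{L^2}$; this is where the basis must be fixed. Let $\Gamma$ be the union of the sets attached to the $M+1$ endpoints. Then $|\Gamma|\le MR$. Since $r\le L$, every unit-norm piecewise polynomial $f$ of degree less than $r$ on this partition satisfies
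$$
\|Q_\Gamma f\|\le20M(96M)^rL^Ae^{-L^2/2}\le n^{-1/2}.\tag{16}
$$

Let $\Omega=\{k:\pi_k>R/M\}$, so that $|\Omega|\le M$. Put $\Lambda_t'=(\Lambda_t\cap\Gamma)\setminus\Omega$. The failure of (15) gives
$$
\int_0^1|\Lambda_t'|\,dt\le\frac s8+\frac{|\Gamma|}{R^2M}\le\frac s4.
$$
Thus $E=\{t:|\Lambda'_t|\le s\}$ has measure at least $3/4$. At least $M/2$ of the intervals $I$ satisfy $|E\cap I|\ge1/(2M)$. Call these intervals *good*.

For $t\in E$, choose measurably a list $k_1(t),\dots,k_s(t)\in\Gamma$ that contains $\Lambda_t'$, allowing repetitions. Starting from $E_I=E\cap I$ for each good $I$, perform $s$ rounds. In round $i$, let $\nu_I(k)$ be the fraction of $E_I$ on which $k_i(t)=k$. The polytope
$$
\Big\{z\in[0,1]^\Gamma:\ \sum_kz_k=|\Gamma|/R,\quad \sum_k\nu_I(k)z_k=1/R\ \text{ for all good }I\Big\}
$$
contains the constant vector $1/R$. A vertex has at most $M+1$ fractional coordinates and at most $M$ coordinates equal to one. Its support $\Sigma_i$ therefore has at most $3M$ elements, and $\nu_I(\Sigma_i)\ge1/R$ for every good $I$. Replace $E_I$ by the part on which $k_i(t)\in\Sigma_i$.

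After the last round, $|E_I|\ge R^{-s}/(2M)$. The set $\Sigma=\Omega\cup\Sigma_1\cup\dots\cup\Sigma_s$ contains $\Lambda_t\cap\Gamma$ for every $t\in E_I$, and $|\Sigma|\le4sM<rM/2$.

By counting dimensions, there is a unit-norm piecewise polynomial $f$ of degree less than $r$, supported on the good intervals, with $P_\Sigma f=0$. Let $F(t)=\langle f,H_t\rangle$ be its primitive. For $t\in E_I$ we have $P_{\Lambda_t}f=P_{\Lambda_t}Q_\Gamma f$. Hence (16) gives
$$
|F(t)|\le\|Q_{\Lambda_t}H_t\|+\|Q_\Gamma f\|\le3\sqrt{R/n}.
$$
Applying both inequalities in (5) on each good interval,
$$
\|f\|_\infty\le6r^2M(8R^s)^r\sqrt{R/n}\le6r^2R^{1/2}n^{-1/4}<1.
$$
This contradicts $\|f\|=1$ and proves (15). ∎

**Proof of Theorem 3(b)** Increase $A$ so that each $u_k$ has at most $R$ excursions. Now take $s=\lfloor c_0L/\log L\rfloor$ and $r=9s$, with $(72R^2)^r\le n^{1/8}$. The preceding proof is unchanged through the definition of good intervals.

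The excursions of the $u_k$, $k\in\Gamma$, have at most $2MR^2$ endpoints in total. So at least $M/4$ good intervals contain at most $8R^2$ endpoints in their interior. On each of these, $\Lambda_t'$ is constant on a set $E_I\subset E\cap I$ of measure at least $1/(18R^2M)$.

Let $\Sigma$ be the union of $\Omega$ and these constant values of $\Lambda_t'$. Then $|\Sigma|\le2sM<rM/4$, so we can choose $f$ as before, supported on these intervals. The same contradiction follows, with Remez factor $(72R^2)^r$. Thus (15) holds with the larger value of $s$. ∎

**Proof of Theorem 3(c)** For each $\beta\in(0,1)$ there is a Meyer wavelet with $|\psi(x)|\le Ce^{-|x|^\beta}$ and spectrum in $2\pi/3\le|\xi|\le8\pi/3$ [18]. All its moments vanish. Its periodizations, together with the constant function, form a basis. Put $\nu=\lceil\log_2n\rceil$ and $w=(4\nu/\beta)^{1/\beta}$.

Extend $f\in\mathcal A$ periodically, counting the integers as breakpoints. Its coefficients are
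$$
\theta_{j,l}=2^{-j/2}\int_{\mathbb R}f(2^{-j}(l+x))\psi(x)\,dx.
$$
Suppose that $2^{-j}w\le\rho/2$ and that no breakpoint is within $2^{-j}w$ of $2^{-j}l$. This excludes $O(w)$ coefficients per level.

Subtract the Taylor polynomial of degree less than $\nu$ at $2^{-j}l$. The remainder is at most $2^{-\nu}$ for $|x|\le w$, and at most $3(|x|/w)^\nu\le3e^{|x|^\beta/2}$ for $|x|>w$. Hence
$$
|\theta_{j,l}|\le C2^{-j/2}\big(2^{-\nu}+e^{-w^\beta/4}\big)\le C2^{-j/2}/n.
$$
Since $f$ has bounded variation, its $k$th Fourier coefficient is $O(1/|k|)$. The levels above $\nu$ therefore carry energy $O(1/n)$. Altogether, $D_n(f,\Phi)\le C\nu w\le CL^{1+1/\beta}$, and we take $\beta=1/(1+\delta)$.

It remains to check regularity. Outside the arc of radius $2^{-j}w$ around $2^{-j}l$, the primitive of a periodized wavelet varies by less than $n^{-1/2}$. So at most two excursions miss this arc.

The trigonometric polynomial $\sum_i\psi(x+2^ji)$ is bounded on $\mathbb R$ uniformly in $j$ and has exponential type at most $8\pi/3$. By its normalization and the decay of $\psi$, it has modulus at least $c$ at some point within a bounded distance of the origin. By Jensen's formula it has $O(w)$ zeros in $[-w,w]$. The primitive thus has $O(w)$ monotone pieces on the arc, and each meets at most two excursions. ∎

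## Appendix V. Proof of the Risk Bounds

**Proof of Theorem 4(a)** Write $\theta_k=\theta_k(f^\sharp)$. If $\|\varphi_k\|_\infty^2>n$, the squared error in coordinate $k$ is $\theta_k^2$. Otherwise it is at least $\min\{\theta_k^2,(\widehat\theta_k-\theta_k)^2\}$, whatever the selection rule.

All but at most six indices have $\theta_k^2\le1/4$. For these, in either model, the variance $v$ of $\widehat\theta_k$ is at least $1/(4n)$. If also $\|\varphi_k\|_\infty^2\le n$, the fourth central moment is at most $3v^2+4v/n\le19v^2$. By (4), the risk is at least $c(D_n(f^\sharp,\Phi)-6)/n$.

Each class contains $0$, and $f=4f^\sharp+(\int f-4)0^\sharp$. The function $D_n^{1/2}$ is subadditive, and $D_n(af,\Phi)\le\max(1,a^2)D_n(f,\Phi)$. Hence $D_n(\mathcal F,\Phi)\le81\sup_{f\in\mathcal F}D_n(f^\sharp,\Phi)$. ∎

**Proof of Theorem 4(b)** Put $\xi(v)=n^{-1}\sum_iv(x_i)-\langle v,f^\sharp\rangle$. Let $\chi(\mathcal T)$ be the supremum of $\xi$ over the unit sphere of $V_{\mathcal T}$. For a unit vector $v$, Bernstein's inequality gives, in both models,
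$$
\mathbb P\left(\xi(v)>\sqrt{3x/n}+\|v\|_\infty x/n\right)\le e^{-x}.
$$

The sphere has a $1/2$-net of at most $5^{d(\mathcal T)}$ points, and $\chi(\mathcal T)$ is at most twice the maximum over this net. There are at most $4^s$ trees with $s$ elements, and each has $d(\mathcal T)\ge4s$. Take $x=3d(\mathcal T)+z$, and use (2) and a union bound. With probability at least $1-2e^{-z}$, every tree satisfies
$$
n\chi(\mathcal T)^2\le C_0\left(d(\mathcal T)+d(\mathcal T)^2/\Delta+z+z^2\right).\tag{17}
$$

Let $\mathcal T$ be the tree in (10), and let $g$ be the projection of $f^\sharp$ onto $V_{\mathcal T}$. Constants lie in $S_{[0,1]}$, so $\|g-f^\sharp\|^2\le C\Delta/n$. The definition (3) implies
$$
\|\widehat f-f^\sharp\|^2+\mathrm{pen}(\widehat{\mathcal T})\le\|g-f^\sharp\|^2+\mathrm{pen}(\mathcal T)+2\xi(\widehat f-g).
$$
The last term is at most
$$
4\chi(\mathcal T\cup\widehat{\mathcal T})^2+\tfrac12\|\widehat f-f^\sharp\|^2+\tfrac12\|g-f^\sharp\|^2.
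$$
Since $d(\mathcal T\cup\widehat{\mathcal T})\le d(\mathcal T)+d(\widehat{\mathcal T})$, the choice $\kappa=8C_0$ and (17) give
$$
\|\widehat f-f^\sharp\|^2\le3\|g-f^\sharp\|^2+4\,\mathrm{pen}(\mathcal T)+C(z+z^2)/n.
$$
By (10), $\mathrm{pen}(\mathcal T)\le C\Delta/n$. Integrating the tail bound gives risk $O(\Delta/n)$. The matching lower bound follows from part (a) and Theorem 1. ∎

**Proof of Theorem 4(c)** We use the following result [16, Theorem 1]. Suppose that countably many sets of densities $\mathcal M_i$ have Hellinger metric dimensions bounded by $d_i\ge1/2$, and that the weights $\delta_i$ satisfy $\sum_ie^{-\delta_i}\le1$. Then some estimator has squared Hellinger risk at most
$$
C\inf_i\left\{\operatorname{dist}_{\rm Hellinger}(f^*,\mathcal M_i)^2+\max(d_i,\delta_i)/n\right\}.
$$

As models, take the densities with values in $[1/4,2]$ that belong to a given $d$-dimensional space of piecewise polynomials. On such a set the Hellinger and $L_2$ distances are equivalent, so its metric dimension is $O(d)$.

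For the minimax bound, use a bounded number of knots from the grid $\{i/n\}$ and degree $C\log n$. There are $n^{O(1)}$ such spaces. Isolate the breakpoints in grid cells, use the constant one on those cells, and use Taylor polynomials on the remaining pieces, cut to length at most $\rho/2$. After normalization, this approximant lies in a model and has squared error $O(1/n)$.

For the second estimator, use all free-degree RDP spaces. At most $8^d$ of them have dimension $d$, so the weights $3d$ are admissible. Use the single-branch partition of depth $\lceil\log_2n\rceil$ for $\mathcal S$, a uniform partition with about $n^{1/(2\alpha+1)}$ cells for $\mathcal H_\alpha$, and the partition of Appendix II for $\mathcal A$. The normalized Taylor approximants give the three stated rates.

Clipping the estimates to $[1/2,3/2]$ converts the Hellinger bounds to $L_2$ bounds. In the Poisson model, condition on the total count, which lies in $[n/2,2n]$ except with exponentially small probability. ∎
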